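\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Optimal Minimum Contrast Estimation and the Information\\ in the Hitting Function of Random Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameters of a random interval can be estimated by fitting its hitting function to the empirical one. Sun and Ralescu proved that this minimum contrast estimator (MCE) is asymptotically normal, with a sandwich covariance that depends on a weight function. We obtain the sharp form of their theorem. We give an MCE whose asymptotic covariance is no larger than theirs for every weight, and can be smaller by an arbitrarily large factor. We then prove that, for regular models of intervals with a density, no estimator based on the empirical hitting function does better. The lower bound comes from a general result. For any model of random compact sets that is differentiable in quadratic mean, and any family of test sets, the experiment generated by the empirical hitting function is locally asymptotically normal, and its information is given by an orthogonal projection of the score. In the Normal hierarchical model the improvement over the unweighted MCE is strict, and the bound shows that one variance parameter is exponentially hard to estimate from test intervals.
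\end{abstract}

\section{Introduction}

Temperatures, prices and medical readings are often recorded as ranges, and it is natural to treat such records as random intervals. Sun and Ralescu (2015) introduced a Normal hierarchical model for these data. Following the treatment of Boolean models by Heinrich (1993), they estimated its parameters by minimizing a weighted $L^2$ distance between the hitting function $T_\theta$ and its empirical version $\hat T_n$, over a region $S$ of test intervals. Their main result, Theorem 2, states that the estimator is asymptotically normal with covariance $C^{-1}\Xi C^{-1}$. They left the choice of $S$ open and did not optimize the weight $W$. This raises the question of how small the covariance of an estimator based on $\hat T_n$ can be.

The theory of minimum distance estimation gives part of the answer. By Pollard (1980) and Millar (1984), one derivative in norm suffices for asymptotic normality. Carrasco and Florens (2000, 2014) weighted a continuum of moments by a regularized inverse of their covariance operator, and related the resulting covariance to the projection of the score on the span of the moments. This is optimal among quadratic contrasts. Such covariances are also optimal when the model is enlarged to all laws that satisfy the moment conditions; see Chamberlain (1987) and Bennett and Kallus (2023). Neither fact limits an estimator that knows the parametric model and uses $\hat T_n$ in a discontinuous way, for instance through the exact likelihood of $\hat T_n$. Such estimators can do better, as Remark \ref{rem:needed} shows.

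A lower bound for all estimators requires the experiment generated by $\hat T_n$. Le Cam and Yang (1988) gave conditions under which local asymptotic normality survives a loss of information. For finite-dimensional summaries, Clarke and Ghosh (1995) and Li and Fearnhead (2018) worked with local limit approximations to the density of the summary. Our summary is infinite-dimensional. For intervals it amounts to the lists of lower and upper ends with the pairing lost, which is a broken sample in the sense of DeGroot and Goel (1980); see also Bai and Hsing (2005). The closest result known to us is due to Harchaoui, Liu and Pal (2024). They expanded conditional expectations given a broken sample, assuming a square-integrable density relative to the product of the marginals and a spectral gap. Their first-order term is a projection on additive functions, which also appears in Bickel, Ritov and Wellner (1991).

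In this paper we determine the optimal covariance. Theorem \ref{thm:clt} gives an MCE whose limiting covariance $V_*$ satisfies $V_*\le C^{-1}\Xi C^{-1}$ for every weight. Its construction combines the weighting of Carrasco and Florens with Le Cam's discretized one-step method. Our main contribution is the matching lower bound. Theorem \ref{thm:lan} identifies the information in $\hat T_n$ for arbitrary random compact sets and test sets, assuming only differentiability in quadratic mean. Theorem \ref{thm:int} shows that for intervals with any density this information equals $V_*^{-1}$, and that it depends on $S$ only through the two coordinate projections of $S$. No local limit theorem, spectral gap or integrability condition on the density is needed.

Section \ref{sec:model} recalls the model. Section \ref{sec:mce} defines the estimator and states the results, and Section \ref{sec:app} applies them. Section \ref{sec:con} concludes. The theorems are proved in Section \ref{sec:proofs}, and the remaining statements in the Appendix.

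\section{The Normal hierarchical model}\label{sec:model}

\subsection{Definition}
The model fitted by Sun and Ralescu (2015) is
\begin{equation}\label{eq:model}
X=\epsilon+\eta\,[a_0,a_0+1],\qquad
\begin{pmatrix}\epsilon\\ \eta\end{pmatrix}\sim
N\left(\begin{pmatrix}0\\ \mu\end{pmatrix},\
\Sigma=\begin{pmatrix}\sigma_1^2&\sigma_{12}\\ \sigma_{12}&\sigma_2^2\end{pmatrix}\right).
\end{equation}
We take $\theta=(a_0,\mu,\Sigma)$ with $\mu>0$ and $\Sigma$ positive definite. Thus $X=[L,U]$, where $L$ and $U$ are the minimum and maximum of
\[
\xi_1=\epsilon+a_0\eta,\qquad \xi_2=\epsilon+(a_0+1)\eta .
\]
Likelihood ratio tests for such unordered normal pairs are studied by Chen et al.\ (2019). The results of Section \ref{sec:mce} are not restricted to this model.

\subsection{Model properties}
An interval $[L,U]$ misses $[a,b]$ by lying to its right or to its left, and these cases are exclusive. Hence
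\begin{equation}\label{eq:hit}
\one\{[L,U]\cap[a,b]\ne\emptyset\}=1-\one\{L>b\}-\one\{U<a\},\qquad a\le b .
\end{equation}
If the ends have continuous distribution functions, then $T([a,b])=F_L(b)-F_U(a)$. So the hitting function on test \emph{intervals} determines the two marginal laws, but not in general the joint law; Choquet's theorem uses all compact test sets. Similarly, $\hat T_n$ does not record which lower end belongs to which upper end. The Fisher information of the full sample is therefore not the right benchmark for estimators based on $\hat T_n$.

\section{The minimum contrast estimation}\label{sec:mce}

\subsection{Definitions}
Let $X_1,X_2,\dots$ be i.i.d.\ random compact sets in $\R^d$ with law $P=P_{\theta_0}$, from a family $\{P_\theta:\theta\in\Theta\subset\R^p\}$. Let $\nu$ be a finite Borel measure on the compact test sets, and let $\cH=L^2(\nu)$. Write $Y(x)\in\cH$ for the function $K\mapsto\one\{x\cap K\ne\emptyset\}$. Its norm is bounded by a constant $c_\nu$. Put
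\[
T_\theta=E_\theta Y(X_1),\qquad \hat T_n=\frac1n\sum_{i=1}^nY(X_i),\qquad
\theta_n^H\in\arg\min_{\theta\in\Theta}\|T_\theta-\hat T_n\|^2,
\]
where the minimizer is chosen as a measurable function of $\hat T_n$. Let $\Gamma_\theta$ be the covariance operator of $Y(X_1)$ under $P_\theta$, and abbreviate $T_0=T_{\theta_0}$ and $\Gamma=\Gamma_{\theta_0}$.

By the \emph{interval setting} we mean that $X_i=[L_i,U_i]$ and $d\nu=W(a,b)\,da\,db$ on a nonempty connected open set $S\subset\{a<b\}$, with $W$ positive and integrable. For bounded $S$ and $W$, $\theta_n^H$ is the estimator of Sun and Ralescu.

\begin{definition}\label{def:est}
Let $\tilde\theta_n$ be a point of $n^{-1/2}\mathbb Z^p$ nearest to $\theta_n^H$. Define $D_n:\R^p\to\cH$ on the standard basis by
$D_ne_j=\sqrt n\,(T_{\tilde\theta_n+e_j/\sqrt n}-T_{\tilde\theta_n})$.
Given a covariance operator $\Gamma_n$ and $\alpha_n>0$, put $M_n=(\Gamma_n+\alpha_n)^{-1}$. The reweighted MCE minimizes
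$\|M_n^{1/2}\{\hat T_n-T_{\tilde\theta_n}-D_n(\theta-\tilde\theta_n)\}\|^2$ over $\R^p$, so that
\[
\theta_n^*=\tilde\theta_n+(D_n^*M_nD_n)^{-1}D_n^*M_n(\hat T_n-T_{\tilde\theta_n}).
\]
When this is undefined we set $\theta_n^*=\theta_n^H$.
\end{definition}

Let $L_0^2(P)$ be the space of centered square-integrable functions. Two of its subspaces govern the problem.

\begin{definition}\label{def:rec}
The linear space $\cL$ is the closure in $L_0^2(P)$ of $\{\langle Y-T_0,v\rangle:v\in\cH\}$. The recoverable space $\cR$ consists of those $h\in L_0^2(P)$ such that, for every $m\ge1$, the sum $h(X_1)+\dots+h(X_m)$ is almost surely equal to a Borel function of $\hat T_m$.
\end{definition}

Both spaces are closed, and $\cL\subset\cR$. We write $\Pi_\cL$ and $\Pi_\cR$ for the orthogonal projections, applied to vectors componentwise.

\subsection{Theoretical results}
Each result uses some of the following assumptions.

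\begin{assumption}\label{a:id}
$\Theta$ is compact and contains a neighborhood of $\theta_0$. The map $\theta\mapsto T_\theta\in\cH$ is continuous, and $T_\theta\neq T_0$ for $\theta\ne\theta_0$.
\end{assumption}

\begin{assumption}\label{a:der}
There is an injective linear map $\dot T:\R^p\to\cH$ such that
$r(\theta):=T_\theta-T_0-\dot T(\theta-\theta_0)$ has norm $o(|\theta-\theta_0|)$.
\end{assumption}

\begin{assumption}\label{a:two}
$\|r(\theta)\|=O(|\theta-\theta_0|^2)$.
\end{assumption}

\begin{assumption}\label{a:dqm}
The model has densities $p_\theta$ and is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell\in L_0^2(P)^p$. That is,
$\int(\sqrt{p_{\theta_0+u}}-\sqrt{p_{\theta_0}}-\frac12u^T\dot\ell\sqrt{p_{\theta_0}})^2=o(|u|^2)$.
\end{assumption}

Assumptions \ref{a:id}--\ref{a:two} follow from the conditions that Sun and Ralescu use: identifiability by the hitting function on $S$, bounded derivatives, and invertibility of $C=2\dot T^*\dot T$. Assumption \ref{a:dqm} is the usual condition for an efficiency theory. Under it we set
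\[
I_\cL=\Cov(\Pi_\cL\dot\ell),\qquad I_\cR=\Cov(\Pi_\cR\dot\ell).
\]

Regard $\dot T$ also as an $\R^p$-valued function of the test set. For a finite measure $\nu'\ll\nu$ such that $\int\dot T\dot T^Td\nu'$ is finite and nonsingular, define
\[
\varphi_{\nu'}=\Big(\int\dot T\dot T^Td\nu'\Big)^{-1}\int(Y-T_0)\,\dot T\,d\nu',\qquad V(\nu')=\Cov(\varphi_{\nu'}).
\]
In the interval setting, $V(\nu')$ is the matrix $C^{-1}\Xi C^{-1}$ of Sun and Ralescu for the weight defining $\nu'$. Symmetric matrices are compared in the positive semidefinite order.

\begin{proposition}\label{prop:V}
Under Assumption \ref{a:der}, let $J_\alpha=\dot T^*(\Gamma+\alpha)^{-1}\dot T$ and $B_\alpha=J_\alpha^{-1}\dot T^*(\Gamma+\alpha)^{-1}$.
\begin{enumerate}
\item[(i)] As $\alpha\downarrow0$, $J_\alpha^{-1}$ and $B_\alpha\Gamma B_\alpha^*$ have a common limit $V_*$, and $V_*\le V(\nu')$ for every $\nu'$ as above.
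\item[(ii)] If Assumption \ref{a:dqm} also holds, then $V_*=I_\cL^{-1}$ and $B_\alpha(Y-T_0)\to V_*\Pi_\cL\dot\ell$ in $L^2(P)$. Moreover,
$V(\nu')-V_*=\Cov(\varphi_{\nu'}-V_*\Pi_\cL\dot\ell)$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a:id} and \ref{a:der} hold, and let $\alpha_n\to0$. Suppose that either
\begin{enumerate}
\item[(a)] Assumption \ref{a:two} holds, $\Gamma_n$ is the sample covariance of the $Y(X_i)$, and $n\alpha_n^3\to\infty$; or
\item[(b)] Assumption \ref{a:dqm} holds, $\Gamma_n=\Gamma_{\tilde\theta_n}$, and $n\alpha_n\to\infty$.
\end{enumerate}
Then
\[
\sqrt n\,(\theta_n^*-\theta_0)\stackrel{\mathcal D}{\longrightarrow}N(0,V_*).
\]
In case (b), $\theta_n^*$ is a function of $\hat T_n$ alone, and
\begin{equation}\label{eq:lin}
\sqrt n\,(\theta_n^*-\theta_0)=I_\cL^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Pi_\cL\dot\ell(X_i)+o_P(1).
\end{equation}
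\end{theorem}

We turn to the lower bound. For $h\in L_0^2(P)$ put $Z_n(h)=n^{-1/2}\sum_{i\le n}h(X_i)$. If $h\in\cR$, then $\hat T_n$ determines $Z_n(h)$. The next proposition shows that if $h\perp\cR$, then $Z_n(h)$ is asymptotically independent of all of $\hat T_n$.

\begin{proposition}\label{prop:cond}
Let $P$ and $\nu$ be arbitrary, and let $h\in L_0^2(P)$ be orthogonal to $\cR$. If $Z\sim N(0,Eh^2)$, then for every bounded continuous $g$,
\[
E\big|E[g(Z_n(h))\mid\hat T_n]-Eg(Z)\big|\longrightarrow0 .
\]
\end{proposition}

Let $Q_{n,\theta}$ be the law of $\hat T_n$ under $P_\theta$. Likelihood ratios always refer to absolutely continuous parts.

\begin{theorem}\label{thm:lan}
Let $\theta_0$ be an interior point at which Assumption \ref{a:dqm} holds, and let $\nu$ be arbitrary. Then, for every sequence $u_n\to u$ in $\R^p$,
\[
\log\frac{dQ_{n,\theta_0+u_n/\sqrt n}}{dQ_{n,\theta_0}}(\hat T_n)
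=u^TZ_n(\Pi_\cR\dot\ell)-\tfrac12u^TI_\cR u+o_P(1).
\]
\end{theorem}

It remains to compare $\cR$ with $\cL$. In the interval setting, let $S_1=(a_-,a_+)$ and $S_2=(b_-,b_+)$ be the projections of $S$ on the $a$-axis and the $b$-axis, and let
\[
\chi=\one\{L\ge b_+\}+\one\{U\le a_-\}.
\]

\begin{theorem}\label{thm:int}
In the interval setting, suppose that $(L,U)$ has a Lebesgue density under $P$. Then $\cR=\cL$. This space is the closure of the centered versions of the functions
\begin{equation}\label{eq:add}
f(L)+g(U)+c\chi,
\end{equation}
where $c\in\R$, and $f$ and $g$ are bounded Borel functions vanishing outside $S_2$ and $S_1$, respectively.
\end{theorem}

Recall that an estimator $t_n$ is regular if the limit law of $\sqrt n(t_n-\theta_0-u/\sqrt n)$ under $\theta_0+u/\sqrt n$ exists and does not depend on $u$.

\begin{corollary}\label{cor:opt}
Let Assumptions \ref{a:id}, \ref{a:der} and \ref{a:dqm} hold, and let $t_n$ be any sequence of measurable functions of $\hat T_n$.
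\begin{enumerate}
\item[(i)] If $t_n$ is regular, its limit law is the convolution of $N(0,I_\cR^{-1})$ with a probability measure. Whether or not it is regular, for every loss $w\ge0$ with closed, convex, symmetric sublevel sets,
\[
\sup_{F\subset\R^p\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{u\in F}\
E_{\theta_0+u/\sqrt n}\,w\big(\sqrt n(t_n-\theta_0)-u\big)\ge\int w\,dN(0,I_\cR^{-1}).
\]
\item[(ii)] Some regular estimator based on $\hat T_n$ has limit law $N(0,I_\cR^{-1})$.
\item[(iii)] Under the hypotheses of Theorem \ref{thm:int}, $I_\cR^{-1}=V_*$, and $\theta_n^*$ in Theorem \ref{thm:clt}(b) is such an estimator. The bound does not depend on $W$, and depends on $S$ only through $S_1$ and $S_2$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:needed}
The equality $\cR=\cL$ can fail if either the openness of $S$ or the density is dropped. By Corollary \ref{cor:opt}(ii), $V_*$ can then be beaten.

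First let the test sets be singletons, with a positive weight on $\R$, and let $(L,U)$ have a positive density on $\{l<u\}$. The upward jumps of $\hat T_m$ are the $L_i$, so every centered bounded $f(L)$ is recoverable. Each $h\in\cL$ is an almost everywhere limit of functions $F(u)-F(l)-c$. Hence $h(x,y)+h(y,z)-h(x,z)$ is almost everywhere constant on $x<y<z$, which excludes every nonconstant $f(L)$.

Next let $S=\{a<b\}$, let $L$ be normal, and let $U-L$ be independent of $L$ and uniform on $\{1,2,3\}$. Fractional parts reveal the pairing, so $\cR=L_0^2(P)$. Each $h\in\cL$ satisfies $h(l,l+2)+h(l+1,l+3)=h(l,l+3)+h(l+1,l+2)$ for almost all $l$. The centered version of $(U-L)^2$ does not.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{The Normal hierarchical model}
Sun and Ralescu use a polygonal region in their simulation and a constant weight in their data analysis. The next result shows that this combination is never efficient. It also shows that every region of test intervals carries very little information about $\sigma_2^2$ when $\mu$ is large.

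\begin{proposition}\label{prop:nhm}
Consider model \eqref{eq:model} in the interval setting, with $\Theta$ compact and $\theta_0$ interior.
\begin{enumerate}
\item[(i)] Assumptions \ref{a:id}--\ref{a:dqm} and the hypotheses of Theorem \ref{thm:int} hold.
\item[(ii)] If $S$ is a bounded polygon and $W$ is constant, then $V_*\ne C^{-1}\Xi C^{-1}$.
\item[(iii)] There is $c>0$, depending only on $a_0$ and $\Sigma$, such that for every $S$ and every $\mu\ge1$ the diagonal entry of $V_*$ for $\sigma_2^2$ is at least
$c\,\mu^{-3}\exp\{\mu^2/(2\sigma_2^2)\}$.
\end{enumerate}
\end{proposition}

In their simulation $\mu^2/(2\sigma_2^2)=20$, and part (iii) is consistent with the slowly decreasing errors reported there for $\Sigma$. By Corollary \ref{cor:opt}, no other use of the same $\hat T_n$ removes this difficulty.

It can be removed by changing the test sets. Let $\nu$ be the law of $K\cup K'$, where the pair of intervals $(K,K')$ has a positive density. By continuity in $L^2(P)$, the space $\cL\oplus\R$ contains the hit indicator $Y_{K\cup K'}$ of every such union. It therefore contains $Y_KY_{K'}=Y_K+Y_{K'}-Y_{K\cup K'}$. These products include every quadrant indicator $\one\{L\le b,U\ge a\}$. So $\cL=L_0^2(P)$, and $\theta_n^*$ attains the Cram\'er--Rao bound of the full sample.

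\subsection{The size of the gain}
The gain over the best scalar weight is unbounded. We use the fact that, in a location model, a positively weighted Cram\'er--von Mises estimator has a monotone influence function; compare Boos (1981).

Let $L-\theta$ have density $f_k(x)=\phi(x)(1+\frac12\sin kx)$, where $\phi$ is the standard normal density. Let $U-\max(L,0)$ be an independent standard exponential variable. Take $\theta_0=0$ and $S=(-2,-1)\times(0,1)$, so that the hit indicator is $\one\{L\le b\}$. For any weight, $\varphi=\varphi_{\nu'}$ is a bounded, nondecreasing, absolutely continuous function of $L$ with $\int\varphi'f_k=1$. Integration by parts, the Cauchy--Schwarz inequality and $\frac12\phi\le f_k\le\frac32\phi$ give
\[
1\le\frac32\int\varphi'\phi=\frac32\int x\varphi(x)\phi(x)\,dx\le\frac32\sqrt{2V(\nu')} .
\]
Thus $V(\nu')\ge2/9$ for every weight and every $k$. By Theorem \ref{thm:int}, $\cL$ consists of all centered square-integrable functions of $L$ clipped to $[0,1]$. Hence $V_*^{-1}\ge\int_0^1(f_k')^2/f_k$, and $V_*=O(k^{-2})$.

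\section{Conclusion}\label{sec:con}
The information in an empirical hitting function is obtained by projecting the score on the functions whose sample sums it determines. For random intervals with a density and an open region of test intervals, a reweighted MCE extracts all of this information. Its covariance $V_*$ is therefore the best possible replacement for the sandwich covariance. The proof of Theorem \ref{thm:lan} uses only that $n\hat T_n$ is a sum of i.i.d.\ terms, so it applies to other additive summaries as well. The results are asymptotic, and we have not studied how to choose $\alpha_n$ in small samples.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:clt}}
Assumptions \ref{a:id} and \ref{a:der} give $\|T_\theta-T_0\|\ge c|\theta-\theta_0|$ on $\Theta$ for some $c>0$. Since
$\|T_{\theta_n^H}-T_0\|\le2\|\hat T_n-T_0\|=O_P(n^{-1/2})$,
we have $\tilde\theta_n-\theta_0=O_P(n^{-1/2})$.

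Write $\alpha=\alpha_n\le1$ and $M=(\Gamma+\alpha)^{-1}$, and put
\[
A=M^{1/2}\dot T,\quad \tilde A=M^{1/2}D_n,\quad N=M^{-1/2}M_nM^{-1/2},\quad \zeta_n=\sqrt n\,M^{1/2}(\hat T_n-T_0).
\]
Then $A^*A=J_\alpha\ge J_1>0$, and the covariance operator $M^{1/2}\Gamma M^{1/2}$ of $\zeta_n$ is at most the identity. Let $A^+=(A^*A)^{-1}A^*$ and $\tilde B=(\tilde A^*N\tilde A)^{-1}\tilde A^*N$. By Definition \ref{def:est},
\begin{equation}\label{eq:rep}
\sqrt n(\theta_n^*-\theta_0)=\tilde B(\zeta_n+\rho_n),\qquad
\rho_n=(\tilde A-A)\sqrt n(\tilde\theta_n-\theta_0)-\sqrt n\,M^{1/2}r(\tilde\theta_n),
\end{equation}
and
\begin{equation}\label{eq:AA}
(\tilde A-A)e_j=\sqrt n\,M^{1/2}\{r(\tilde\theta_n+e_j/\sqrt n)-r(\tilde\theta_n)\}.
\end{equation}
We show in both cases that
\begin{equation}\label{eq:goal}
\sqrt n(\theta_n^*-\theta_0)=A^+\zeta_n+o_P(1).
\end{equation}

\emph{Case (a).} Since $Y$ is bounded, $\Gamma_n-\Gamma=O_P(n^{-1/2})$ in Hilbert--Schmidt norm. Hence
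$N^{-1}-\mathrm{Id}=M^{1/2}(\Gamma_n-\Gamma)M^{1/2}$ has norm $O_P(\alpha^{-1}n^{-1/2})$. By Assumption \ref{a:two}, $\|\tilde A-A\|$ and $\|\rho_n\|$ are $O_P((n\alpha)^{-1/2})$. Lemma \ref{lem:pert} in the Appendix gives $\|\tilde B-A^+\|=O_P(\alpha^{-1}n^{-1/2})$. As $\|\zeta_n\|=O_P(\alpha^{-1/2})$ and $n\alpha^3\to\infty$, \eqref{eq:goal} follows.

\emph{Case (b).} For each $c$, the number of lattice points within $c/\sqrt n$ of $\theta_0$ is bounded in $n$. So it suffices to prove \eqref{eq:goal} with $\tilde\theta_n$ replaced by a deterministic sequence $\theta_0+O(n^{-1/2})$.

Define $\cE:L^2(P)\to\cH$ by $\cE h=E[(Y-T_0)h]$. Then $\cE^*v=\langle Y-T_0,v\rangle$ and $\Gamma=\cE\cE^*$, so $\|M^{1/2}\cE\|\le1$. For $\theta=\theta_0+u$, let $\delta=\sqrt{p_\theta}-\sqrt{p_{\theta_0}}$, so that $p_\theta-p_{\theta_0}=2\delta\sqrt{p_{\theta_0}}+\delta^2$. It follows that
\begin{equation}\label{eq:dqm}
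T_\theta-T_0-\cE(u^T\dot\ell)=\cE k_u+\int(Y-T_0)\delta^2,\qquad k_u=\frac{2\delta}{\sqrt{p_{\theta_0}}}-u^T\dot\ell .
\end{equation}
By Assumption \ref{a:dqm}, $\|k_u\|_{L^2(P)}=o(|u|)$ and $\int\delta^2=O(|u|^2)$. Thus $\dot Tu=\cE(u^T\dot\ell)$. For $u=O(n^{-1/2})$ we obtain
\[
\sqrt n\,\|M^{1/2}r(\theta)\|\le o(1)+O((n\alpha)^{-1/2})\to0 .
\]
By \eqref{eq:rep} and \eqref{eq:AA}, $\|\tilde A-A\|\to0$ and $\|\rho_n\|\to0$.

For $v\in\cH$, the standard deviation $\langle v,\Gamma_\theta v\rangle^{1/2}$ is the minimum of $\|(\langle Y,v\rangle-t)\sqrt{p_\theta}\|_2$ over $|t|\le c_\nu\|v\|$. It therefore differs from $\langle v,\Gamma v\rangle^{1/2}$ by at most $2c_\nu\|v\|\,\|\delta\|_2$. Consequently, uniformly in $v$,
\[
\big|\langle v,(\Gamma_n+\alpha)v\rangle^{1/2}-\langle v,(\Gamma+\alpha)v\rangle^{1/2}\big|
\le O((n\alpha)^{-1/2})\,\langle v,(\Gamma+\alpha)v\rangle^{1/2}.
\]
This gives $\|N-\mathrm{Id}\|\to0$, and Lemma \ref{lem:pert} yields $\|\tilde B-A^+\|\to0$. These operators are now deterministic, so
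$E|(\tilde B-A^+)\zeta_n|^2\le p\|\tilde B-A^+\|^2\to0$. This proves \eqref{eq:goal}.

Finally, $A^+\zeta_n=n^{-1/2}\sum_iB_\alpha(Y(X_i)-T_0)$. Its summands are i.i.d., centered, and bounded by $O((n\alpha)^{-1/2})=o(1)$. Its covariance tends to $V_*$ by Proposition \ref{prop:V}(i). The Lindeberg theorem gives the normal limit, and Proposition \ref{prop:V}(ii) gives \eqref{eq:lin}. \qed

\subsection{Proof of Theorem \ref{thm:lan}}
Decompose $u^T\dot\ell=s+h$ with $s\in\cR$ and $h\perp\cR$, and set
\[
A_n=\exp\{Z_n(s)-\tfrac12Es^2\},\qquad B_n=\exp\{Z_n(h)-\tfrac12Eh^2\}.
\]
The pair $(A_n,B_n)$ converges in law to a pair $(A,B)$ of independent lognormal variables with mean one. Let $\Lambda_n$ be the likelihood ratio of the full sample at $\theta_0+u_n/\sqrt n$ against $\theta_0$. Differentiability in quadratic mean implies the usual local expansion of $\log\Lambda_n$ (van der Vaart, 1998, Theorem 7.2), which reads $\Lambda_n=A_nB_n+o_P(1)$. Since $E\Lambda_n\le1=E(AB)$, we have $E\Lambda_n\to1$, and $(\Lambda_n)$ is uniformly integrable.

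The likelihood ratio of $\hat T_n$ equals $E[\Lambda_n\mid\hat T_n]$ plus a nonnegative term that comes from the singular part of the law of the full sample. That term has mean at most $1-E\Lambda_n\to0$. As $\log A_n$ is tight, it suffices to prove that
\begin{equation}\label{eq:cond}
E[\Lambda_n\mid\hat T_n]-A_n\to0\quad\text{in probability}.
\end{equation}
Fix $c>0$. By uniform integrability,
\[
E|\Lambda_n-(A_n\wedge c)(B_n\wedge c)|\to E|AB-(A\wedge c)(B\wedge c)|,
\]
and the right side tends to zero as $c\to\infty$. Because $s\in\cR$, the variable $A_n$ is a function of $\hat T_n$. Proposition \ref{prop:cond} therefore gives
\[
E[(A_n\wedge c)(B_n\wedge c)\mid\hat T_n]=(A_n\wedge c)\,E(B\wedge c)+o_P(1).
\]
Conditional expectation is a contraction in $L^1$, the sequence $(A_n)$ is tight, and $E(B\wedge c)\to1$. Letting $c\to\infty$ proves \eqref{eq:cond}. \qed

\subsection{Proof of Theorem \ref{thm:int}}
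Let $\mathcal A$ be the closed space described in the theorem. We prove $\mathcal A\subset\cL$ and $\cR\subset\mathcal A$. For $(a,b)\in S$, identity \eqref{eq:hit} becomes
\begin{equation}\label{eq:Y}
Y_{[a,b]}=1-\chi-\one\{b<L<b_+\}-\one\{a_-<U<a\}.
\end{equation}

\emph{Step 1: $\mathcal A\subset\cL$.}
The marginals have no atoms, so $(a,b)\mapsto Y_{[a,b]}$ is continuous in $L^2(P)$. Averaging with respect to $\nu$ over shrinking discs shows that $Y_{[a,b]}\in\cL\oplus\R$ for every $(a,b)\in S$. Taking differences at a fixed $a$, every point of $S_2$ has a neighborhood in which $\one\{b<L\le b'\}\in\cL\oplus\R$ for all $b<b'$. By compactness and addition, this holds for all $b<b'$ in $S_2$. Step functions are dense, so $\cL\oplus\R$ contains every $f(L)$ in \eqref{eq:add}. The same argument applies to $g(U)$, and then \eqref{eq:Y} gives $\chi\in\cL\oplus\R$.

\emph{Step 2: from almost sure identities to exact ones.}
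Let $L'$ and $U'$ be $L$ and $U$ clipped to the closures of $S_2$ and $S_1$. Let $\lambda_j$ be Lebesgue measure on $S_j$ plus unit masses at its finite ends. Then $(L',U')$ has a density $q$ with respect to $\lambda=\lambda_2\otimes\lambda_1$. Both $\chi$ and $Y$ are functions of $(L',U')$. Fix $h\in\cR$. By the case $m=1$ of Definition \ref{def:rec}, we may take $h$ to be a finite Borel function of $(L',U')$.

To a point $x=(l,u)$ of the closed rectangle attach the vector
\[
\gamma(x)=\big(1,\ \chi(x),\ \one\{l\in S_2\}\delta_l,\ \one\{u\in S_1\}\delta_u\big).
\]
It lies in the rational vector space whose elements consist of two rational numbers and two finitely supported rational measures, on $S_2$ and on $S_1$. By \eqref{eq:Y}, $\hat T_m$ depends on the clipped sample $x_1,\dots,x_m$ only through $\sum_i\gamma(x_i)$. Hence there are functions $H_m$ such that
\begin{equation}\label{eq:ae}
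\sum_{i\le m}h(x_i)=H_m\Big(\sum_{i\le m}\gamma(x_i)\Big)\quad\text{for $\lambda^m$-almost all }(x_1,\dots,x_m)\in\{q>0\}^m .
\end{equation}

Given $x$ and a small $\varepsilon>0$, form $x^\varepsilon$ by adding an independent uniform variable on $(-\varepsilon,\varepsilon)$ to each coordinate that lies in its open interval. Coordinates at an end are left unchanged. Measurable functions are approximately continuous almost everywhere. Apply this to $h$ and $\one\{q>0\}$, on the open rectangle and on each edge. We obtain a Borel set $G$ of full probability such that, for all $x\in G$, as $\varepsilon\to0$,
\begin{equation}\label{eq:apc}
\Pr\{q(x^\varepsilon)>0\}\to1,\qquad h(x^\varepsilon)\to h(x)\ \text{in probability}.
\end{equation}
We claim that for all $x_1,\dots,x_m,y_1,\dots,y_m\in G$,
\begin{equation}\label{eq:exact}
\sum_i\gamma(x_i)=\sum_i\gamma(y_i)\quad\Longrightarrow\quad\sum_ih(x_i)=\sum_ih(y_i).
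\end{equation}
Indeed, the hypothesis gives a bijection between the interior first coordinates of the two tuples that preserves their values, and likewise for the second coordinates. Perturb the two members of each matched pair by the same uniform variable, using independent variables for different pairs. The two sums of $\gamma$ remain equal. Each perturbed tuple has a law absolutely continuous with respect to $\lambda^m$, and lies in $\{q>0\}^m$ with probability tending to one. By \eqref{eq:ae}, $\sum_ih(x_i^\varepsilon)=\sum_ih(y_i^\varepsilon)$ with probability tending to one. Now \eqref{eq:apc} proves \eqref{eq:exact}.

\emph{Step 3: an additive representation.}
Consider a rational linear relation among the vectors $\gamma(x)$, $x\in G$. Clear its denominators and separate the signs. The first component of $\gamma$ shows that the two sides have equally many terms, so \eqref{eq:exact} applies. Thus $\gamma(x)\mapsto h(x)$ defines a $\mathbb Q$-linear map into $\R$ on the span of these vectors. Extend it to the whole space. This gives
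\[
h(l,u)=c_0+c\chi(l,u)+f(l)+g(u)\qquad\text{on }G,
\]
where $f$ and $g$ are real functions vanishing outside $S_2$ and $S_1$.

Such decompositions need not be measurable in general; see Borwein and Lewis (1992). Here, however, the last display shows that $f$ is Borel on each section $G^u=\{l:(l,u)\in G\}$. Since $\lambda_2$ is $\sigma$-finite, some countable union $F$ of these sections contains every section up to a $\lambda_2$-null set. By Fubini's theorem, $P(L'\in F)=1$. So we may replace $f$ by the Borel function $f\one_F$. We treat $g$ in the same way.

The terms $f(L)$ and $g(U)$ may fail to be separately integrable. We use a truncation familiar from optimal transport (Schachermayer and Teichmann, 2009). Let $\tau_k$ be clipping to $[-k,k]$. It is odd and $1$-Lipschitz, so
\[
|\tau_k(f(L))+\tau_k(g(U))|\le|f(L)+g(U)|=|h-c_0-c\chi|\quad\text{almost surely}.
\]
By dominated convergence, $c_0+c\chi+\tau_k(f(L))+\tau_k(g(U))\to h$ in $L^2(P)$. Hence $h\in\mathcal A$. \qed

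\section{Appendix}

\subsection{Proof of Proposition \ref{prop:V}}
(i) The matrices $J_\alpha$ are positive definite and increase as $\alpha\downarrow0$, so $J_\alpha^{-1}$ decreases to a limit $V_*$. Let $B:\cH\to\R^p$ be bounded with $B\dot T=\mathrm{Id}$. Then
$(B-B_\alpha)(\Gamma+\alpha)B_\alpha^*=(B-B_\alpha)\dot TJ_\alpha^{-1}=0$. Hence
\[
B(\Gamma+\alpha)B^*\ge B_\alpha(\Gamma+\alpha)B_\alpha^*=J_\alpha^{-1}.
\]
Letting $\alpha\downarrow0$ with $B$ fixed gives $B\Gamma B^*\ge V_*$. In particular $V_*\le B_\alpha\Gamma B_\alpha^*\le J_\alpha^{-1}$, which proves the first assertion.

Let $w_k=\min(d\nu'/d\nu,k)$. For large $k$, the operator
\[
B^{(k)}v=\Big(\int\dot T\dot T^Tw_k\,d\nu\Big)^{-1}\int v\,\dot T\,w_k\,d\nu
\]
is a bounded left inverse of $\dot T$. By dominated convergence, $B^{(k)}(Y-T_0)\to\varphi_{\nu'}$ uniformly. Therefore $V(\nu')\ge V_*$, and the components of $\varphi_{\nu'}$ belong to $\cL$.

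(ii) With $\cE$ as in the proof of Theorem \ref{thm:clt}, identity \eqref{eq:dqm} gives $\dot Tu=\cE(u^T\dot\ell)$. By the spectral theorem,
\[
\Pi_\alpha:=\cE^*(\cE\cE^*+\alpha)^{-1}\cE=\cE^*\cE(\cE^*\cE+\alpha)^{-1}
\]
converges strongly to the projection on the closure of the range of $\cE^*$, which is $\cL$. Thus $J_\alpha=E[\dot\ell\,(\Pi_\alpha\dot\ell)^T]\to I_\cL\ge J_1>0$, and
$B_\alpha(Y-T_0)=J_\alpha^{-1}\Pi_\alpha\dot\ell\to I_\cL^{-1}\Pi_\cL\dot\ell$.
Finally, $E[\varphi_{\nu'}(\Pi_\cL\dot\ell)^T]=E[\varphi_{\nu'}\dot\ell^T]=\mathrm{Id}$. Expanding the covariance gives the last formula. \qed

\subsection{A perturbation lemma}
\begin{lemma}\label{lem:pert}
Let $A,\tilde A:\R^p\to\cH$ be linear with $|u|\le c\|Au\|$ for all $u$, and let $N$ be self-adjoint. If $\varepsilon=\|\tilde A-A\|+\|N-\mathrm{Id}\|$ is small enough, then $\tilde B=(\tilde A^*N\tilde A)^{-1}\tilde A^*N$ exists and $\|\tilde B-A^+\|=O(\varepsilon)$. The threshold and the implied constant depend only on $c$.
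\end{lemma}

\begin{proof}
For small $\varepsilon$, the least singular value of $N^{1/2}\tilde A$ is at least $1/(2c)$. Hence $(\tilde A^*N\tilde A)^{-1}$ and $\tilde B=(N^{1/2}\tilde A)^+N^{1/2}$ are bounded in terms of $c$. Let $\Pi=AA^+$ and $\Pi'=\mathrm{Id}-\Pi$. Since $\tilde B\tilde A=\mathrm{Id}$ and $A^*\Pi'=0$,
\begin{align*}
(\tilde B-A^+)\Pi&=\tilde B(A-\tilde A)A^+,\\
(\tilde B-A^+)\Pi'&=\tilde BN^{-1}(N-\mathrm{Id})\Pi'+(\tilde A^*N\tilde A)^{-1}(\tilde A-A)^*\Pi'.
\end{align*}
Both right sides are $O(\varepsilon)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cond}}
We first describe the orthogonal complement of $\cR$. We then derive a differential equation for a characteristic function, in the manner of Stein (1972) and Tikhomirov (1980). Norms and inner products in this proof are those of $L^2(P)$.

\emph{Step 1.} For $m\ge1$ and a bounded symmetric Borel function $b$ of $X_1,\dots,X_m$, put
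\[
a=b-E[b\mid\hat T_m],\qquad k_a(x)=E\,a(x,X_2,\dots,X_m).
\]
Then $a$ is bounded and symmetric, and $k_a\in L_0^2(P)$. For $f\in L_0^2(P)$ and $F=\sum_{i\le m}f(X_i)$,
\[
m\langle k_a,f\rangle=E[aF]=E\big[b\,(F-E[F\mid\hat T_m])\big].
\]
The residual $F-E[F\mid\hat T_m]$ is symmetric, so it vanishes exactly when it is orthogonal to every such $b$. Thus $f\in\cR$ if and only if $f$ is orthogonal to all the $k_a$, for all $m$. It follows that $h$ lies in the closed linear span of the $k_a$.

\emph{Step 2.} Let $\omega_n$ be any complex Borel functions of $\hat T_n$ with $|\omega_n|\le1$. For $k\in L_0^2(P)$ and $t\in\R$, define
\[
\psi_n(t)=E[\omega_ne^{itZ_n(h)}],\qquad
e_n(k,t)=E[\omega_nZ_n(k)e^{itZ_n(h)}]-it\langle k,h\rangle\psi_n(t).
\]
We claim that $e_n(h,t)\to0$. The map $k\mapsto e_n(k,t)$ is linear and satisfies
\begin{equation}\label{eq:bd}
|e_n(k,t)|\le(1+|t|\,\|h\|)\|k\|.
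\end{equation}
By Step 1, it therefore suffices to show that $e_n(k_a,t)\to0$.

For an $m$-element set $I\subset\{1,\dots,n\}$, write $a_I=a((X_i)_{i\in I})$ and $h_I=\sum_{i\in I}h(X_i)$. When the observations outside $I$ are fixed, $\omega_n$ is a function of $\sum_{i\in I}Y(X_i)$, and $Z_n(h)-h_I/\sqrt n$ is constant. Since $a_I$ has conditional mean zero given that sum,
\[
E\big[\omega_na_Ie^{itZ_n(h)}e^{-ith_I/\sqrt n}\big]=0 .
\]
Now use $|1-e^{-ix}-ix|\le x^2/2$, the boundedness of $a$, and $Eh_I^2=m\|h\|^2$. Uniformly in $I$,
\begin{equation}\label{eq:stein}
\sqrt n\,E[\omega_na_Ie^{itZ_n(h)}]=it\,E[\omega_na_Ih_Ie^{itZ_n(h)}]+O(n^{-1/2}).
\end{equation}
Average over $I$. The projection and variance formulas for $U$-statistics with square-integrable kernels (Hoeffding, 1948) give, in $L^2$,
\[
\sqrt n\binom nm^{-1}\sum_Ia_I-mZ_n(k_a)\to0,\qquad
\binom nm^{-1}\sum_Ia_Ih_I\to m\langle k_a,h\rangle .
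\]
Hence \eqref{eq:stein} yields $e_n(k_a,t)\to0$, and the claim follows.

\emph{Step 3.} Let $\sigma^2=\|h\|^2$. Differentiation gives $\psi_n'(t)=-t\sigma^2\psi_n(t)+ie_n(h,t)$. Solving this equation, and using \eqref{eq:bd} with dominated convergence, we obtain
\[
\psi_n(t)-e^{-t^2\sigma^2/2}E\omega_n\to0\qquad\text{for every }t.
\]
For a fixed $t$, choose $\omega_n$ of modulus one such that $\omega_n\{E[e^{itZ_n(h)}\mid\hat T_n]-e^{-t^2\sigma^2/2}\}$ is nonnegative. This proves the proposition for $g(z)=e^{itz}$. Fourier inversion extends it to smooth compactly supported $g$. Uniform approximation on compact sets and the tightness of $Z_n(h)$ extend it to all bounded continuous $g$. \qed

\subsection{Proof of Corollary \ref{cor:opt}}
We have $I_\cR\ge I_\cL>0$. By Theorem \ref{thm:lan}, the experiments $\{Q_{n,\theta}\}$ are locally asymptotically normal with information $I_\cR$. Part (i) is the H\'ajek--Le Cam convolution theorem and local minimax theorem for such experiments (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5).

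For (ii) we use Le Cam's estimator (Le Cam and Yang, 2000, Chapter 6). Let $\lambda_n(u)$ be the log likelihood ratio of $\hat T_n$ at $\tilde\theta_n+u/\sqrt n$ against $\tilde\theta_n$, and put
\[
\hat I_{jk}=\lambda_n(e_j)+\lambda_n(e_k)-\lambda_n(e_j+e_k),\qquad \hat b_j=\lambda_n(e_j)+\tfrac12\hat I_{jj}.
\]
As in the proof of Theorem \ref{thm:clt}, we may treat $\tilde\theta_n$ as deterministic. Subtracting two expansions from Theorem \ref{thm:lan} gives
\[
\hat I=I_\cR+o_P(1),\qquad \hat b=Z_n(\Pi_\cR\dot\ell)-I_\cR\sqrt n(\tilde\theta_n-\theta_0)+o_P(1).
\]
So $t_n=\tilde\theta_n+n^{-1/2}\hat I^{-1}\hat b$, set equal to $\theta_n^H$ when undefined, satisfies $\sqrt n(t_n-\theta_0)=I_\cR^{-1}Z_n(\Pi_\cR\dot\ell)+o_P(1)$. It is regular by Le Cam's third lemma, because $E[(\Pi_\cR\dot\ell)\dot\ell^T]=I_\cR$.

Part (iii) follows in the same way from \eqref{eq:lin} and Theorem \ref{thm:int}. \qed

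\subsection{Proof of Proposition \ref{prop:nhm}}
On $\mu>0$, the means $m_1<m_2$, the variances $v_1,v_2$ and the covariance $\kappa$ of $(\xi_1,\xi_2)$ form a smooth system of coordinates. Let $p$ be the joint density of $(\xi_1,\xi_2)$, and let $f_1,f_2$ be its marginals. Then $(L,U)$ has density $q(l,u)=p(l,u)+p(u,l)$ on $l<u$. Its marginal densities $f_L,f_U$, and their derivatives in the parameters, are real analytic on $\R$ with Gaussian decay. We also have
\begin{equation}\label{eq:facts}
f_L+f_U=f_1+f_2,\qquad \partial_\kappa p=\partial_1\partial_2p,\qquad \partial_\kappa F_U(x)=p(x,x)>0 .
\end{equation}
The second identity is seen from the normal characteristic function, and the third follows from it by integration.

(i) The normal family is differentiable in quadratic mean, and this property is preserved by a measurable map of the observation (Le Cam and Yang, 1988). The family is also smooth in $L^1$, so $\theta\mapsto T_\theta$ is smooth in $\cH$. By \eqref{eq:hit} and analyticity, $T_\theta$ on $S$ determines $f_L$ and $f_U$. Normal densities with distinct parameters are linearly independent over the polynomials. Hence $f_1+f_2$ determines $m_1,m_2,v_1,v_2$, and then $F_U$ determines $\kappa$ by \eqref{eq:facts}.

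Similarly, if $\dot Tu=0$, the derivatives of $f_L$ and $f_U$ in direction $u$ vanish. The same linear independence shows that $u$ is a multiple of the $\kappa$ direction, and \eqref{eq:facts} gives $u=0$.

(ii) Suppose that $V(\nu)=V_*$. By Proposition \ref{prop:V}(ii), $\Pi_\cL\dot\ell=I_\cL\varphi_\nu$. Let $e$ be the direction in parameter space generated by the dilations $X\mapsto(1+t)X$. The derivative of $f_L(l)$ in this direction is $-f_L(l)-lf_L'(l)$. By \eqref{eq:hit},
\[
e^T\Pi_\cL\dot\ell=\text{constant}+\iint_SY_{[a,b]}\{\beta_1(b)-\beta_2(a)\}\,da\,db=f(L)+g(U),
\]
where $\beta_1,\beta_2$ are directional derivatives of $F_L,F_U$ in the parameters, and $f,g$ are bounded. The functions $\beta_j$ are analytic and have Gaussian decay at both ends.

Choose an interval $(l_0,l_1)\subset S_2$ containing no coordinate of a vertex of $S$. On this interval, $f'$ and $g'$ are finite sums of integrals of $\pm\{\beta_1(b)-\beta_2(a)\}$ over sections of $S$, and the ends of those sections are affine functions of the argument. Each such integral extends to a bounded analytic function on $\R$. So the restrictions of $f$ and $g$ to $(l_0,l_1)$ have analytic extensions $\tilde f$ and $\tilde g$ of at most linear growth.

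By Theorem \ref{thm:int}, $e^T(\dot\ell-\Pi_\cL\dot\ell)$ has conditional mean zero given $L=l$, for almost all $l\in S_2$. Thus, on $(l_0,l_1)$,
\[
\tilde f(l)f_L(l)+\int_l^{l_1}\tilde g(u)q(l,u)\,du+\int_{l_1}^\infty g(u)q(l,u)\,du=-f_L(l)-lf_L'(l).
\]
Both sides are analytic in $l\in\R$, so they agree everywhere. As $l\to-\infty$, the left side is $O(|l|)f_L(l)$. Hence $f_L'/f_L$ is bounded near $-\infty$, and $f_L$ decays at most exponentially there. This contradicts $f_L\le f_1+f_2$.

(iii) Let $\dot\ell_\kappa=\partial_1\partial_2q/q$ be the score for $\kappa$. Since $\sigma_2^2=v_1+v_2-2\kappa$, the Cauchy--Schwarz inequality shows that the entry in question is at least $4/\|\Pi_\cL\dot\ell_\kappa\|^2$.

Fix a smooth even function $z$ that equals $1$ near $0$ and vanishes outside $(-1,1)$, and put $z_\mu(l,u)=z(\mu(u-l))$. The function $(1-z_\mu)q\,\one\{l<u\}$ is a Schwartz function on $\R^2$, so its mixed derivative has zero marginals. Therefore $\dot\ell_\kappa$ and $\partial_1\partial_2(z_\mu q)/q$ have the same inner product with every bounded $f(L)+g(U)$. By \eqref{eq:hit}, $\cL$ has a dense subspace consisting of such functions. Using $(x+y)^2/(s+t)\le x^2/s+y^2/t$, we get
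\[
\|\Pi_\cL\dot\ell_\kappa\|^2
\le\iint_{l<u}\frac{\{\partial_1\partial_2(z_\mu q)\}^2}{q}
\le\iint_{\R^2}\frac{\{\partial_1\partial_2(z_\mu p)\}^2}{p}
\le c_1E\big[(\mu+|\xi-E\xi|)^4\,\one\{|\eta|\le1/\mu\}\big].
\]
Here $\xi=(\xi_1,\xi_2)$, and the constants $c_j$ depend only on $a_0$ and $\Sigma$. The vector $\xi-E\xi$ is a fixed linear function of $\eta-\mu$ and an independent standard normal variable. So for $\mu\ge1$ the last expression is at most
\[
c_2\,\mu^4P(|\eta|\le1/\mu)\le c_3\,\mu^3\exp\{-\mu^2/(2\sigma_2^2)\}.
\]
This proves (iii). \qed

\end{document}
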